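# Tight Worst-Case Guarantees for Safe Subgame Exploitation under Modeling Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgame exploitation lets a player profit from an opponent model without becoming more exploitable than its blueprint. OX-Search (Ge et al., 2024) guarantees a gain of $(1-\epsilon)\delta$, where $\epsilon$ is the largest relative overestimate of a hand's probability and $\delta$ is the maxmargin value. This bound is zero as soon as one predicted hand is absent or one hand admits no improvement. We strengthen it for finite two-player zero-sum games with perfect recall and exact blueprint values. Gains are measured from what the blueprint guarantees, and the benchmark is the best refinement that obeys the safety constraints of OX-Search.

Our method, Proportional eXploitation Search (PX-Search), is exactly safe, can use predictions of future actions, and is computable in polynomial time up to an arbitrarily small loss of gain. With suitable weights, its guarantee implies the earlier one and stays positive in examples where OX-Search earns nothing. We also characterize all continuous nonincreasing functions of the two-sided relative error that can be guaranteed, in every game, as a share of the benchmark. If the model has dimension $D$, the best share at error $e$ is exactly $1-e+e/D$. For $D\ge2$, not knowing $e$ costs exactly a factor $2-1/D$. PX-Search attains both bounds.

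## 1. Introduction

Real-time search refines a precomputed blueprint in the subgame that play has reached. Safe subgame solving does so without increasing exploitability (Burch et al., 2014; Moravčík et al., 2016; Brown & Sandholm, 2017). Against a weak opponent, one would also like to use an opponent model, although the model may be wrong.

Ge et al. (2024) call a method *adaptation safe* if its output is never more exploitable than the blueprint. Their OX-Search maximizes the predicted gain while requiring that no opponent hand becomes more valuable to the opponent. Their main results are that it is adaptation safe and that, against an opponent who plays optimally inside the subgame,

$$\text{gain}\ \ge\ (1-\epsilon)\,\delta. \tag{1}$$

This guarantee has three limitations. First, $\epsilon$ and $\delta$ are each determined by a single worst hand. Second, Maxmargin subgame solving already gains $\delta$ with no model, so the value of a model must be judged against a stronger benchmark. Third, predictions of the opponent's future actions are not used, which Ge et al. leave as an open direction.

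We compare with the best safe refinement against the *true* opponent, and ask how much of its gain can be secured at each level of error. Our contributions, in the setting of Section 3, are the following.

- **A stronger exploitation theorem.** One safe strategy satisfies a square-root inequality against every opponent and every safe competitor (Theorem 4.2). The model may cover future actions. In the setting of Ge et al., suitable weights improve (1) and also give a bound in $\ell_1$ error that needs neither $\delta>0$ nor $\epsilon<1$ (Corollary 4.3).
- **A gadget game with exact safety.** When $\delta>0$, every sufficiently accurate approximate equilibrium of our convex–concave gadget is exactly safe (Theorem 4.5).
- **Matching limits.** For models of the hand distribution and positive weights, the square-root inequality is tight at every positive argument (Theorem 5.1). For all models, we characterize the attainable trade-offs between error and gain (Theorem 5.2). The trade-offs of PX-Search are undominated (Corollary 5.3).

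## 2. Related Works

### 2.1. Safe Search and Opponent Exploitation

Restricted Nash responses (Johanson et al., 2007) and Safe Exploitation Search (SES; Liu et al., 2022) trade exploitability for profit. Milec et al. (2021; 2025) compute depth-limited restricted responses, which use predictions of future actions but may increase exploitability. Li et al. (2024) study the trade-off between risk and missed opportunity under untrusted beliefs about the opponent's type.

More recently, Kubíček et al. (2026) use a prior over hands to select among safe gadget equilibria. Li & Huang (2026) certify the exploitability of a response before playing it. To our knowledge, none of these works determines what share of the best safe gain survives a modeling error. The closest result is (1).

### 2.2. Proportional Fairness and Untrusted Predictions

Our objective is a weighted Nash product (Nash, 1950), whose optimality condition is proportional fairness (Kelly et al., 1998). Bertsimas et al. (2011) and Cao et al. (2023) use this condition to bound losses in total utility, with simplices as extremal examples. We borrow both ideas.

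The model-free share $1/D$ is a form of the Minkowski–Radon centroid inequality (see Grünbaum, 1963). The reciprocal of $1-e+e/D$ also appears as a leakage bound in differential privacy (Alvim et al., 2011). Error-dependent performance profiles were introduced by Elenter et al. (2024) for one-way trading; see also Benomar et al. (2025).

Our gadget uses a logarithmically homogeneous barrier (Nesterov & Nemirovskii, 1994). Barriers whose parameter equals the dimension exist on general cones (Bubeck & Eldan, 2015). Ours is explicit and extends the familiar barrier of the $\ell_\infty$ cone to decision trees.

## 3. Notations and Background

### 3.1. Subgames and Margins

We consider a finite two-player zero-sum game with perfect recall and payoff range $\Delta$. Player 2 refines a blueprint $\sigma$ in a subgame $S$. Let $I^1,\dots,I^k$ be player 1's infosets at the top of $S$ that chance and the blueprint reach with positive probability. We call them *hands*.

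Let $X$ be the polytope of player 2's sequence-form strategies in $S$ (von Stengel, 1996). Write $CBV_1^x(I^i)$ for player 1's best-response value against $x$, conditional on hand $i$. We assume that the blueprint's values are known exactly. Define

$$m_i(x)=CBV_1^\sigma(I^i)-CBV_1^x(I^i),\qquad X_+=\{x\in X: m(x)\ge0\},\qquad \delta=\max_{x\in X}\min_i m_i(x).$$

The set $X_+$ contains the blueprint, and we call its elements *safe*. Substituting safe strategies in any family of disjoint subgames does not increase exploitability (Burch et al., 2014; Ge et al., 2024, Theorem 4.3). If $S$ is the whole game, $X_+$ is exactly the set of adaptation-safe strategies.

Let $p$ and $\hat p$ be the true and predicted distributions of the hand, given that $S$ is reached. OX-Search maximizes $\hat p\cdot m(x)$ over $X_+$. Inequality (1), which is Theorem 4.4 of Ge et al., bounds $p\cdot m(x)$, with $\epsilon=1-\min_{\hat p_i>0}p_i/\hat p_i$.

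### 3.2. Opponent Models and Gains

A model predicts the hand and the actions at a set $\mathcal M$ of player 1's decision infosets in $S$. With each infoset, $\mathcal M$ must contain player 1's earlier decision infosets in $S$. The case $\mathcal M=\emptyset$ is the setting of Ge et al. If $\mathcal M$ contains all decisions, nothing is assumed about the opponent's rationality.

The *coordinates* are the hands $i$ and the sequences $Ia$ with $I\in\mathcal M$ and $a\in A(I)$. They form a forest, the *shape* of the model, in which $\mathrm{pa}(I)$ is the last coordinate before $I$. Let

$$Y=\Big\{y\ge0:\ \sum_{a\in A(I)}y_{Ia}=y_{\mathrm{pa}(I)}\ \text{ for all }I\in\mathcal M\Big\}.$$

This cone is a direct sum $Y_1\oplus\dots\oplus Y_k$ over hands. If $\mathcal M_i$ is the part of $\mathcal M$ below hand $i$, the dimensions are

$$D_i=1+\sum_{I\in\mathcal M_i}(|A(I)|-1),\qquad D=\sum_{i=1}^kD_i.$$

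An *opponent* is a vector $y\in Y$ with $\sum_{i=1}^k y_i=1$. The model $\hat y$ is one such vector.

The *gain* $G(x,y)$ is $\sum_i y_i\,CBV_1^\sigma(I^i)$ minus player 1's expected payoff against $x$, when player 1 follows $y$ and best-responds outside $\mathcal M$. The benchmark is

$$\mathrm{OPT}(y)=\max_{x\in X_+}G(x,y).$$

For $\mathcal M=\emptyset$ we have $y=p$, $D=k$ and $G(x,p)=p\cdot m(x)$.

The best-response value at a first unmodeled infoset depends only on $x$. Hence $G$ is linear in $y$, and we extend $G$ and $\mathrm{OPT}$ homogeneously to $Y$. In $x$, the gain is concave and piecewise linear. Also $m_i(x)=\min\{G(x,q):q\in Y_i,\ q_i=1\}$, so $x$ is safe exactly when $G(x,\cdot)\ge0$ on $Y$. For $y,y'\in Y$, it follows that

$$y\le y'\text{ coordinatewise and }x\in X_+\quad\Longrightarrow\quad G(x,y)\le G(x,y'). \tag{2}$$

## 4. Proportional Exploitation in Subgame Refinement

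### 4.1. Definition of Robustness Profiles

For nonzero $y\in Y$, let $\rho(y)=\max\{\rho:\rho\hat y\le y\}$ and $R(y)=\inf\{R:y\le R\hat y\}$, with $\inf\emptyset=\infty$. The one-sided error of an opponent is $\epsilon=1-\rho(y)$, as in (1). The two-sided error is $\bar\epsilon(y)=1-\rho(y)/R(y)$. It is invariant under scaling of $y$ and satisfies

$$(1-\bar\epsilon(y))\,y\ \le\ \rho(y)\,\hat y\ \le\ y. \tag{3}$$

**Definition 4.1.** (Robustness Profile) A *profile* is a continuous nonincreasing function $c:[0,1]\to[0,1]$. A safe strategy $x$ *attains* $c$ if $G(x,y)\ge c(\bar\epsilon(y))\,\mathrm{OPT}(y)$ for every opponent $y$. A profile is *attainable* for a shape if such a strategy exists for every game, blueprint and model of that shape.

A comparison with $\mathrm{OPT}(y)$ must count underestimates too. Suppose the model is certain of hand 1, while the opponent holds an unknown hand $j\ge2$ with probability $\epsilon$. If player 2 profits only by guessing $j$, no strategy secures a share above $1/(k-1)$, however small $\epsilon$ is.

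### 4.2. Proportional-Exploitation Search

Choose weights $\beta_0,\dots,\beta_k\ge0$ with

$$\beta_0+\sum_{i=1}^k\beta_iD_i=1.$$

The weight $\beta_0$ expresses trust in the model, and $\beta_i$ covers unpredicted play with hand $i$. When $\mathcal M=\emptyset$, $\delta>0$ and the weights are positive, PX-Search maximizes

$$\beta_0\log\big(\hat p\cdot m(x)\big)+\sum_{i=1}^k\beta_i\log m_i(x). \tag{4}$$

In general, its output is a limit of solutions of the gadget in Section 4.3.

**Theorem 4.2.** *For every model and all weights as above, PX-Search defines a safe strategy $x$ with the following property. Let $y$ be any opponent, let $0\le\rho\le1-\epsilon$, and write $y=\rho\hat y+q^1+\dots+q^k$ with $q^i\in Y_i$. Then every $x'\in X_+$ satisfies*

$$G(x,y)\ \ge\ \Big(\sqrt{\beta_0\,\rho\,G(x',\hat y)}+\sum_{i=1}^k\sqrt{\beta_i\,G(x',q^i)}\Big)^2. \tag{5}$$

*For rational data and $\zeta>0$, an exactly safe strategy satisfying (5) up to an additive $\zeta$ can be computed in time polynomial in $\log(1/\zeta)$ and the encoding length of the subgame, blueprint values, model and weights.*

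The strategy does not depend on $y$, $\epsilon$ or $x'$. With $\beta_0=1$ and $\mathcal M=\emptyset$, inequality (5) gives $(1-\epsilon)\mathrm{OPT}(\hat p)$. This is what the argument of Ge et al. establishes on the way to (1). The other terms collect profit from play that the model did not predict.

**Corollary 4.3.** *Let $\mathcal M=\emptyset$ and $0<\lambda\le1$. With $\beta_0=1-\lambda$ and $\beta_i=\lambda\hat p_i$, PX-Search satisfies all of the following for every $p$.*

*(a) The gain obeys*

$$p\cdot m(x)\ \ge\ \Big((1-\lambda)\sqrt{1-\epsilon}+\lambda\sum_i\sqrt{p_i\hat p_i}\Big)^2\delta\ \ge\ (1-\epsilon)\delta.$$

*The second inequality is strict if $\delta>0$, $\hat p$ has full support and $p\ne\hat p$.*

*(b) If some safe strategy has margin at least $\mu\ge0$ on a set $E$ of hands, then*

$$p\cdot m(x)\ \ge\ \lambda\mu\Big(\sum_{i\in E}\sqrt{p_i\hat p_i}\Big)^2\ \ge\ \lambda\mu\,\max\big\{0,\ \hat p(E)-\tfrac12\|p-\hat p\|_1\big\}^2.$$

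*(c) The gain is at least $(1-\lambda)(1-\epsilon)\,\mathrm{OPT}(\hat p)$.*

These bounds do not depend on the number of hands. Maxmargin also satisfies (a), but the next example shows that (b) fails for Maxmargin, SES and OX-Search.

**Example 4.4.** Let $k\ge4$, let $\hat p$ be uniform, and let $\gamma>0$ be small. Player 2 does not know the hand. It can pass for payoff zero, as the blueprint does, or take one of three actions with payoff vectors

$$(k,0,\dots,0),\qquad(0,1,\dots,1,0),\qquad(\gamma,\dots,\gamma).$$

The true distribution is uniform on hands $2,\dots,k$, so $\|p-\hat p\|_1=2/k$ and $\mathrm{OPT}(p)\le1$.

Here all three earlier methods maximize $\alpha\,\hat p\cdot m+(1-\alpha)\min_im_i$ for some $\alpha\in[0,1]$. Moving probability from the second action to the first raises $\hat p\cdot m$ and preserves $\min_im_i$. If $\alpha=0$, only the third action is used. So none of these methods plays the second action, and each gains at most $\gamma$. OX-Search gains zero. By (b) with $E=\{2,\dots,k-1\}$, PX-Search gains at least

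$$\lambda\frac{(k-2)^2}{k(k-1)}\ \ge\ \lambda\Big(1-\frac3k\Big).$$

### 4.3. Gadget Game

Assume for now that all weights are positive, and let $\beta_{\min}$ be the smallest. We treat the model as an extra hand $0$ with one coordinate. Thus $Y_0=\mathbb R_{\ge0}$, $D_0=1$, $\mathcal M_0=\emptyset$, and $G(x,q)=q\,G(x,\hat y)$ for $q\in Y_0$.

The gadget has two versions. The *unconstrained* version requires $\delta>0$ and sets $X'=X$, $\xi=0$. The *constrained* version sets $X'=X_+$ and takes any $\xi>0$. Fix $W\ge2/(\delta+\xi)$.

1. Player 2 chooses $x\in X'$.
2. Player 1 simultaneously chooses strictly positive *stakes* $w=(w^0,\dots,w^k)\in Y_0\oplus\dots\oplus Y_k$. Their total over the hand coordinates, $|w|=\sum_{i=0}^kw_i$, must be at most $W$.
3. Player 2 receives

$$L(x,w)=G(x,w)+\xi|w|-\sum_{i=0}^k\beta_iB_i(w^i),$$

where

$$B_i(w^i)=\log w_i+\sum_{I\in\mathcal M_i}\Big(\sum_{a\in A(I)}\log w_{Ia}-\log w_{\mathrm{pa}(I)}\Big).$$

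For $\mathcal M=\emptyset$ and $\xi=0$, minimizing over uncapped stakes gives (4) up to a constant. The *gap* of a pair $(x,w)$ is $\sup_{x',w'}[L(x',w)-L(x,w')]$.

**Theorem 4.5.** *Both versions have a saddle point. Let $0<\kappa\le1/3$. If $(x,w)$ has gap at most $\beta_{\min}\kappa^2/2$, then $x$ is safe, and $G(x,y)+\xi$ is at least $1-3\kappa$ times the right side of (5), for all $y$, $\rho$ and $x'\in X_+$.*

*In the unconstrained version, suppose player 2 runs counterfactual regret minimization (CFR) and player 1 best-responds in every iteration. The average strategies have such a gap after $T\ge4A(W\Delta N)^2/(\beta_{\min}^2\kappa^4)$ iterations. Here player 2 has $N$ infosets in $S$, each with at most $A$ actions.*

For comparison, Theorem 4.6 of Ge et al. concerns an exact equilibrium of their gadget. It bounds the excess exploitability by $\Delta$ divided by their multiplier cap, without assuming $\delta>0$.

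## 5. Limits of Robust Exploitation

In the games used for the limits below, every strategy is safe, so abandoning safety would not help. Randomizing the search does not help either, because $G$ is concave in $x$.

### 5.1. Tightness of the Gain Bound

**Theorem 5.1.** *Let $\mathcal M=\emptyset$ and $\beta_1,\dots,\beta_k>0$. Fix a model $\hat p$, a distribution $p>0$ and a vector $m'>0$. There is a game with a safe strategy $x'$ of margins $m'$ in which the following holds. Every strategy that satisfies (5) for all opponents and competitors satisfies it with equality at $(p,x')$, for the best choice of $\rho$.*

Thus the guarantee cannot be raised at any such point while being kept at the others.

### 5.2. All Attainable Profiles

**Theorem 5.2.** *Fix any shape of dimension $D$. A profile $c$ is attainable if and only if*

$$\sum_{j=1}^n\frac{t_j\,c(e_j)}{1-e_j+t_je_j}\ \le\ 1 \tag{6}$$

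*for all $n\le D$, all $e_1,\dots,e_n\in[0,1]$ and all positive $t_1,\dots,t_n$ summing to one.*

The opponent's decision tree therefore matters only through its dimension. For a general profile, the theorem asserts existence only. PX-Search gives an explicit family. For $\theta\in[0,1]$, put $\beta=(1-\theta)/D$, $e_0=\beta/(\theta+\beta)$ and

$$c_\theta(e)=\inf_{0<t\le1}\Big(\theta+\frac\beta t\Big)(1-e+te)=\begin{cases}\theta+\beta,&e\le e_0,\\[2pt]\big(\sqrt{\theta(1-e)}+\sqrt{\beta e}\big)^2,&e\ge e_0.\end{cases}$$

**Corollary 5.3.** *Fix any shape with $D\ge2$.*

*(a) PX-Search with weights $(\theta,\beta,\dots,\beta)$ attains $c_\theta$.*

*(b) For $0<\theta<1$, the only attainable profile $c\ge c_\theta$ is $c_\theta$ itself.*

*(c) If $\bar\epsilon\le e$ is known in advance, the largest share of $\mathrm{OPT}(y)$ that can be guaranteed in every game is $1-e+e/D$. It is attained with $\theta=(1-e)/(1-e+e/D)$.*

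*(d) The choice $\theta=(D-1)/(2D-1)$ guarantees the share $\frac D{2D-1}(1-e+e/D)$ for all $e$ simultaneously. No larger constant can replace $\frac D{2D-1}$.*

OX-Search attains $c_1(e)=1-e$. Improving on this anywhere requires some loss when the model is exact. Indeed, if $c(0)=1$, then (6) with errors $(0,e)$ and weights $(1-t,t)$ gives $c(e)\le1-e+te$ for every $t\in(0,1)$.

## 6. Conclusion

PX-Search keeps adaptation safety, strengthens the robust exploitation bound of OX-Search, and extends it to predictions of future actions. Inequality (6) determines which worst-case robustness profiles any method can achieve.

Two limitations remain. (I) We assume exact blueprint values, and in a proper subgame our benchmark is $X_+$, which can be smaller than the set of all adaptation-safe refinements. (II) The results are theoretical, and we have not measured the gadget's speed or profit in poker.

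## A. Proofs

We use four standard results.

- A continuous concave–convex function on a product of compact convex sets has a saddle point (Sion, 1958).
- An upper bound on a best-response value against $x$ is equivalent to a polynomial-size system of linear inequalities in $x$ and auxiliary variables (von Stengel, 1996).
- A convex function on a rational polytope can be minimized to accuracy $\gamma$ in time polynomial in the input length and $\log(1/\gamma)$, given polynomial-time evaluation and a Lipschitz constant of polynomial bit length (Grötschel et al., 1988, Chapter 4).
- Against any sequence of opponents, CFR has total regret at most $UN\sqrt{AT}$ when the payoff range is at most $U$ (Zinkevich et al., 2007).

### A.1. Properties of the Barrier

For $q,w\in Y_i$ with $w>0$, write $\|q\|_w=\max_\tau q_\tau/w_\tau$, where $\tau$ ranges over the coordinates of hand $i$.

**Lemma A.1.** *The function $B_i$ is concave on the positive vectors of $Y_i$. For $s>0$ and $q\in Y_i$,*

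$$B_i(sw)=B_i(w)+D_i\log s,\qquad B_i(w+q)-B_i(w)\ge\log(1+\|q\|_w).$$

*Proof.* The identity follows by counting logarithms.

On $Y_i$, the term of an infoset has the form $\sum_a\log z_a-\log\sum_az_a$. Its second derivative in direction $h$ is

$$\Big(\frac{\sum_ah_a}{\sum_az_a}\Big)^2-\sum_a\Big(\frac{h_a}{z_a}\Big)^2.$$

This is nonpositive, because the first ratio is a convex combination of the ratios $h_a/z_a$.

For the inequality, put $r_\tau=1+q_\tau/w_\tau\ge1$. Then

$$B_i(w+q)-B_i(w)\ \ge\ \log r_i+\sum_{I\in\mathcal M_i}\big(\max_a\log r_{Ia}-\log r_{\mathrm{pa}(I)}\big).$$

Each summand is nonnegative, since $r_{\mathrm{pa}(I)}$ is a convex combination of the $r_{Ia}$. Fix $\tau$, keep only the infosets on the path to $\tau$, and replace each maximum by the action on that path. The result telescopes to $\log r_\tau$. □

### A.2. Proof of Theorem 4.5

*Proof.* Write $B=\sum_{i=0}^k\beta_iB_i$ and $G_\xi(x,w)=G(x,w)+\xi|w|$. The normalization of the weights gives $B(sw)=B(w)+\log s$.

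*Existence.* Choose a positive vector $\bar w\in Y_0\oplus\dots\oplus Y_k$ whose coordinates are all at least $W$. Every feasible $w$ satisfies $w\le\bar w$. By Lemma A.1, for every coordinate $\tau$,

$$B(w)\le B(\bar w)-\beta_{\min}\log(W/w_\tau).$$

Since $G_\xi$ is bounded, stakes with a sufficiently small coordinate are worse for player 1, against every $x$, than one fixed feasible vector. We may therefore restrict the stakes to a compact convex set and apply the minimax theorem.

Now let $(x,w)$ have gap at most $\gamma=\beta_{\min}\kappa^2/2$.

*Step 1: shrinking the stakes.* Let $h=\max_{x'\in X'}G_\xi(x',w)$. The deviation $w'=(1-\kappa)w$ gives

$$h-(1-\kappa)G_\xi(x,w)+\log(1-\kappa)\le\gamma.$$

We have $G_\xi(x,w)\le h$ and $-\log(1-\kappa)\le\kappa+\kappa^2$. Hence

$$h\le1+\tfrac32\kappa. \tag{7}$$

A maxmargin strategy shows that $h\ge(\delta+\xi)|w|$. Therefore $(1+\kappa)|w|\le2/(\delta+\xi)\le W$.

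*Step 2: raising one stake.* Let $0\ne q\in Y_i$ and $r=\|q\|_{w^i}$. The vector $w'=w+(\kappa/r)q$ is at most $(1+\kappa)w$, so it is feasible. The inequality $L(x,w)-L(x,w')\le\gamma$ and Lemma A.1 give

$$\frac\kappa r\,G_\xi(x,q)\ \ge\ \beta_i\log(1+\kappa)-\gamma\ \ge\ \beta_i(\kappa-\kappa^2).$$

Thus

$$G_\xi(x,q)\ge(1-\kappa)\beta_i\|q\|_{w^i}\qquad\text{for all }0\le i\le k,\ q\in Y_i. \tag{8}$$

If $\xi=0$, this proves that $x$ is safe. If $\xi>0$, safety holds because $X'=X_+$.

*Step 3: comparison with $x'$.* Take the decomposition in Theorem 4.2 and put $q^0=\rho\in Y_0$. Let $r_i=\|q^i\|_{w^i}$. For $x'\in X_+$, monotonicity (2) gives $G(x',q^i)\le r_iG(x',w^i)$. By Cauchy–Schwarz, (8) and (7),

$$\Big(\sum_{i=0}^k\sqrt{\beta_iG(x',q^i)}\Big)^2\le\Big(\sum_{i=0}^k\beta_ir_i\Big)G(x',w)\le\frac{G(x,y)+\xi}{1-\kappa}\Big(1+\frac32\kappa\Big).$$

The gain bound follows from $(1-\kappa)/(1+\tfrac32\kappa)\ge1-3\kappa$.

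*Iteration bound.* We follow the analysis of CFR against a best responder (Johanson et al., 2012). Fixing player 1's stakes $w^{(t)}$ and unmodeled play in iteration $t$ gives an affine function of $x$. It lies above $L(\cdot,w^{(t)})$ and agrees with it at $x^{(t)}$. The regret on these functions is at most $R_T=W\Delta N\sqrt{AT}$. For all $x'$ and $w'$, the averages $x^{\rm av},w^{\rm av}$ satisfy

$$L(x',w^{\rm av})\le\frac1T\sum_tL(x',w^{(t)})\le\frac1T\sum_tL(x^{(t)},w^{(t)})+\frac{R_T}T\le L(x^{\rm av},w')+\frac{R_T}T.$$

The stated $T$ makes $R_T/T\le\gamma$. □

### A.3. Proof of Theorem 4.2

*Proof.* Fix $\kappa\in(0,1/3]$ and $\xi>0$. Replace each weight by $(1-\kappa)\beta_i+\kappa/(D+1)$. The new weights are positive and normalized, and the right side of (5) keeps at least a fraction $1-\kappa$ of its value. By Cauchy–Schwarz, that right side is at most $G(x',y)\le\Delta$.

Apply Theorem 4.5 to the constrained gadget with $W=2/\xi$. It yields a safe strategy satisfying the original (5) up to $4\kappa\Delta+\xi$. Let $\kappa,\xi\to0$. Since $X_+$ is compact and $G$ is continuous, any limit point is safe and satisfies (5) exactly.

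For the algorithm, choose $\kappa$ and $\xi$ of polynomial bit length with $4\kappa\Delta+\xi\le\zeta$, and use the modified weights. Let $(x^*,w^*)$ be a saddle point. Its gap is zero, so (8) holds for it with factor $1$ in place of $1-\kappa$. Apply this to a pure plan $q\in Y_i$ with $q_i=q_\tau=1$. It gives

$$w^*_\tau\ge\beta_{\min}/(\Delta+\xi).$$

The feasible stakes obeying these lower bounds form a rational polytope containing $w^*$. On it, $f(w)=\max_{x\in X_+}L(x,w)$ is convex and has a Lipschitz constant of polynomial bit length. It can be evaluated by a linear program and logarithms. We can therefore compute, in polynomial time, a feasible rational $w$ with

$$f(w)\le f(w^*)+\beta_{\min}\kappa^2/2.$$

The pair $(x^*,w)$ has gap $f(w)-f(w^*)$. Hence (7) holds for $w$, and $x^*$ satisfies (8).

Condition (8) says that, for each coordinate $\tau$ of each hand $i$,

$$\min_{q\in Y_i,\ q_i=1}\big[G_\xi(x,q)-(1-\kappa)\beta_i\,q_\tau/w_\tau\big]\ge0.$$

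Each of these conditions bounds a best-response value, with a bonus paid to player 1 at $\tau$. Together with $x\in X_+$, they form a feasible linear program of polynomial size. Any solution suffices, because Step 3 used only (7) and (8). □

### A.4. Proof of Corollary 4.3

*Proof.* For (a), take a maxmargin strategy $x'$ and $\rho=(1-\lambda)(1-\epsilon)$ in (5). Since $p_i\ge(1-\epsilon)\hat p_i$, we have $p_i-\rho\hat p_i\ge\lambda p_i$. This gives the first inequality.

Summing $\sqrt{p_i\hat p_i}\ge\sqrt{1-\epsilon}\,\hat p_i$ gives the second. If $\hat p>0$, equality in this sum forces $p=(1-\epsilon)\hat p$, and hence $p=\hat p$.

For (b), take $\rho=0$ and use

$$\sum_{i\in E}\sqrt{p_i\hat p_i}\ \ge\ \sum_{i\in E}\min\{p_i,\hat p_i\}\ \ge\ \hat p(E)-\tfrac12\|p-\hat p\|_1.$$

For (c), take $\rho=1-\epsilon$, let $x'$ be optimal for $\hat p$, and keep only the first term of (5). □

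### A.5. Proof of Theorem 5.1

*Proof.* For $v\in\mathbb R^k_{>0}$, define the symmetric matrix

$$H(v)=\beta_0\frac{\hat p\hat p^{\top}}{(\hat p\cdot v)^2}+\operatorname{diag}\Big(\frac{\beta_i}{v_i^2}\Big).$$

The function

$$v\mapsto p\cdot v+\beta_0\frac{\hat p\cdot m'}{\hat p\cdot v}+\sum_i\frac{\beta_im'_i}{v_i}$$

tends to infinity at the boundary of the orthant and at infinity. It therefore has a minimizer, at which $p=H(v)m'$.

Rescale this $v$ so that $w=H(v)v$ satisfies $w\cdot m'=1$, and write $H=H(v)$. Then $p=sHm'$ for some $s>0$. Also $w>0$ and $w\cdot v=\sum_{i=0}^k\beta_i=1$.

Consider the game in which player 2 passes for payoff zero, or guesses a hand $i$ and wins $1/w_i$ if correct. The blueprint passes. The possible margin vectors are $\{u\ge0:w\cdot u\le1\}$, and they include $m'$.

Both sides of (5) scale linearly with the opponent and its decomposition, so we may use unnormalized opponents. For $u\ge0$ with $w\cdot u=1$, decompose $Hu=\rho\hat p+q$ with

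$$\rho=\frac{\beta_0\,\hat p\cdot u}{(\hat p\cdot v)^2},\qquad q_i=\frac{\beta_iu_i}{v_i^2}.$$

For the opponent $Hu$ and the competitor with margins $u$, the right side of (5) is

$$\Big(\beta_0\frac{\hat p\cdot u}{\hat p\cdot v}+\sum_i\frac{\beta_iu_i}{v_i}\Big)^2=(w\cdot u)^2=1. \tag{9}$$

Let $m$ be the margin vector of a strategy that always satisfies (5). Taking for $u$ the margins of each pure guess gives $Hm\ge w$. On the other hand, $v\cdot Hm=w\cdot m\le1=v\cdot w$. As $v>0$, we conclude that $Hm=w$.

Therefore $p\cdot m=s\,m'\cdot w=s$. By (9) with $u=m'$, the right side of (5) at $(p,x')$ also reaches $s$. □

### A.6. Proof of Theorem 5.2

*Proof.* *Sufficiency.* Assume (6). For nonzero $y\in Y$, put $\phi(y)=c(\bar\epsilon(y))\,\mathrm{OPT}(y)$. This function is positively homogeneous. We first show that any $n\le D$ nonzero vectors $y^j\in Y$, with sum $w$, satisfy

$$\sum_{j=1}^n\phi(y^j)\le\mathrm{OPT}(w). \tag{10}$$

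Put $\rho_j=\rho(y^j)$ and $e_j=\bar\epsilon(y^j)$. Suppose first that all $\rho_j$ are positive, and let $t_j=\rho_j/\sum_l\rho_l$. By (3),

$$w\ \ge\ y^j+\Big(\frac1{t_j}-1\Big)\rho_j\hat y\ \ge\ \frac{1-e_j+t_je_j}{t_j}\,y^j.$$

By (2), $\mathrm{OPT}(y^j)\le\frac{t_j}{1-e_j+t_je_j}\mathrm{OPT}(w)$. Multiplying by $c(e_j)$, summing and applying (6) proves (10).

If some $\rho_j$ vanishes, replace every $y^j$ by $y^j+s\hat y$ with $s>0$. This does not increase $\bar\epsilon$ or decrease $\mathrm{OPT}$, so it does not decrease $\phi$. Letting $s\to0$ in $\mathrm{OPT}(w+ns\hat y)$ gives (10) again.

Next take any finite list of opponents $y^j$ and a probability vector $\mu$. Let $w=\sum_j\mu_jy^j$. The linear function $\sum_j\mu'_j\phi(y^j)$ is maximized over the polytope $\{\mu'\ge0:\sum_j\mu'_jy^j=w\}$ at a vertex. The vectors in the support of a vertex are linearly independent, so there are at most $D$ of them. By (10) and homogeneity,

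$$\sum_j\mu_j\phi(y^j)\ \le\ \mathrm{OPT}(w)=\max_{x\in X_+}\sum_j\mu_jG(x,y^j).$$

This holds for every $\mu$. By the minimax theorem, one $x\in X_+$ satisfies $G(x,y^j)\ge\phi(y^j)$ for the whole list. The closed sets $\{x\in X_+:G(x,y)\ge\phi(y)\}$ thus have the finite intersection property. By compactness they have a common point, which attains $c$.

*Necessity.* Assume that $c$ is attainable, and fix $n$, $t_j$ and $e_j$ as in (6). By continuity we may assume that every $e_j<1$. Put $R_j=1/(1-e_j)$.

Choose a default action $a_I$ at each $I\in\mathcal M$. Call the hands and the non-default sequences *free*. There are exactly $D$ free coordinates, and we label $n$ of them by $j=1,\dots,n$. Let $\hat y$ have uniform hands and give each non-default action a small probability $\nu>0$.

Let $C(\tau)$ consist of $\tau$ and the coordinates reached from it by default actions only. Define

$$f^j=\begin{cases}\mathbf 1_{C(j)},&j\text{ is a hand},\\ \mathbf 1_{C(Ia)}-\mathbf 1_{C(Ia_I)},&j=Ia,\end{cases}\qquad y^j=\hat y+(R_j-1)\,\hat y_j\,f^j.$$

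The vector $f^j$ satisfies the equations defining $Y$. It equals one at $j$ and vanishes at all other free coordinates.

As $\nu\to0$, the ratio $\hat y_j/\hat y_\tau$ tends to one on $C(j)$. If $j=Ia$, it tends to zero on $C(Ia_I)$. So every ratio $y^j_\tau/\hat y_\tau$ tends to $R_j$ or to $1$. Hence $y^j$ is a positive vector of $Y$ for small $\nu$, and

$$\limsup_{\nu\to0}\bar\epsilon(y^j)\le e_j. \tag{11}$$

Let $w=\sum_jt_jy^j$, so that $w_j=(1+t_j(R_j-1))\hat y_j$. We build a game of the given shape.

1. Chance deals a uniform hand to player 1, who quits for payoff zero or enters $S$. Player 1 can thereby produce any distribution of hands in $S$.
2. Player 2, who does not see the hand, secretly passes or names a free coordinate. The blueprint passes.
3. Play descends the forest. After coordinate $\tau$, chance selects uniformly an infoset with parent $\tau$, and player 1 acts there. The game ends when there is no such infoset.
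4. Player 2 wins a prize if the named coordinate was visited, and otherwise receives zero.

Coordinate $\tau$ is visited with probability $\chi_\tau y_\tau$, where $\chi_\tau>0$ depends only on chance. Set its prize to $1/(\chi_\tau w_\tau)$. If $x_\tau$ is the probability of naming $\tau$, then

$$G(x,y)=\sum_{\tau\text{ free}}x_\tau\frac{y_\tau}{w_\tau}.$$

Every strategy is safe, $G(x,w)\le1$, and

$$\mathrm{OPT}(y^j)\ \ge\ \frac{y^j_j}{w_j}=\frac1{1-e_j+t_je_j}.$$

A strategy attaining $c$ therefore satisfies

$$1\ \ge\ \sum_jt_jG(x,y^j)\ \ge\ \sum_j\frac{t_j\,c(\bar\epsilon(y^j))}{1-e_j+t_je_j}.$$

Let $\nu\to0$. Since $c$ is continuous and nonincreasing, (11) yields (6). □

### A.7. Proof of Corollary 5.3

*Proof.* (a) We may assume $\mathrm{OPT}(y)>0$. Let $x'$ be optimal for $y$, and put $s=1-\rho\,G(x',\hat y)/\mathrm{OPT}(y)$. By (2) and (3), $s$ takes every value in $[\bar\epsilon(y),1]$ as $\rho$ ranges over $[0,1-\epsilon]$. A sum of square roots is at least the square root of the sum, so (5) gives

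$$G(x,y)\ge\big(\sqrt{\theta(1-s)}+\sqrt{\beta s}\big)^2\,\mathrm{OPT}(y).$$

Choose $s=\max\{\bar\epsilon(y),e_0\}$.

(b) For $0<t<1$, let $e(t)=\beta/(\beta+\theta t^2)$. These values cover $(e_0,1)$, and substitution gives

$$\frac{t\,c_\theta(e(t))}{1-e(t)+t\,e(t)}=\theta t+\beta.$$

Extend any $t_1\in(0,1)$ to positive $t_1,\dots,t_D$ summing to one, and take $e_j=e(t_j)$. For $c_\theta$, the left side of (6) equals $\theta+D\beta=1$. An attainable $c\ge c_\theta$ must therefore equal $c_\theta$ on $(e_0,1)$, and by continuity at $1$.

Now take errors $(0,1,\dots,1)$ in (6) and let $t_1\to1$. Every attainable profile satisfies

$$c(0)+(D-1)\,c(1)\le1. \tag{12}$$

For $e\le e_0$, this gives $c(e)\le c(0)\le1-(D-1)\beta=c_\theta(e)$.

(c) Taking $n=D$, $t_j=1/D$ and equal errors in (6) shows that every attainable profile satisfies $c(e')\le1-e'+e'/D$.

Suppose a share $s\in[0,1]$ is guaranteed whenever $\bar\epsilon\le e$, where $e>0$. For $e'<e$, the profile that equals $s$ up to $e'$ and falls linearly to zero at $e$ is then attainable. Letting $e'\to e$ gives $s\le1-e+e/D$. The case $e=0$ is trivial.

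For the stated $\theta$, we have $\beta=e/(D^2(1-e+e/D))$. Hence

$$c_\theta(e)\ \ge\ \big(\sqrt{\theta(1-e)}+\sqrt{\beta e}\big)^2=1-e+e/D.$$

(d) Here $c_\theta(0)=D/(2D-1)$ and $c_\theta(1)=1/(2D-1)$. The function $c_\theta$ is an infimum of affine functions, so it is concave and lies above its chord. That chord is the stated bound. Conversely, if $K(1-e+e/D)$ is attainable, then (12) gives $K(1+(D-1)/D)\le1$, that is, $K\le D/(2D-1)$. □
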